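# An Entropy Law for Worst-Case Optimal Pricing in Smart Grid with Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**—A utility company that prices electricity by a formula of the current load faces users who anticipate their own effect on the price. We ask how flat the company can keep controllable generation when it knows aggregate data but not the users. In each of $T$ time slots, a user may buy at most $b$ and, using lossless storage, sell at most $a$. For $a,b>0$, we consider the worst case over all populations that admit a flat schedule and all their Nash equilibria. We prove that the least variance guaranteed by a locally absolutely continuous formula is $(1+O(1/T))\,\eta^2T^2/12$, where $\eta=(a+b)H(a/(a+b))$ and $H$ is the binary entropy in nats. An explicit smoothed staircase, which uses no forecast, attains this value to leading order. For large $T$, affine formulas and convex nondecreasing formulas are worse by a constant factor. If users cannot sell, the loss disappears: a squared-overload formula makes every equilibrium follow any attainable target load. This remains true for random renewable generation on a finite scenario tree, provided users have constant power caps and a common deadline and respond only to the history of exogenous data.

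**Index Terms**—Stackelberg game, optimal pricing formula, demand response, energy storage, market power.

## I. Introduction

Real-time pricing is a principal tool of demand response. A utility company raises the price when the net load is high, and flexible users move their consumption to other hours. A large user, however, also changes the price of all the energy it already trades. Its marginal cost therefore differs from the posted price, by an amount that depends on its private position. Storage widens the difference, because a seller gains from the same price increase that a buyer avoids.

The resulting games have been studied extensively. Bills proportional to the cost of the whole day induce the optimal schedule [2], but are known only when the day ends. For prices set slot by slot, efficiency has been proved in large-population limits [3], [4], and the loss has been bounded for given price curves [5]. Optimal prices for price-taking users are derived in [6]. For strategic batteries, Anunrojwong et al. [7] and Jiang, Nie and Skoulakis [8] bound the price of anarchy when the price equals marginal generation cost. In congestion games, tolls can enforce an optimal splittable flow if the players are known [9], and optimal local taxes have been computed for unsplittable players [10].

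The closest work is that of Cheng, Chen, Wu and Mu [1], who ask for an optimal pricing formula in a Stackelberg game whose leader minimizes the variance of controllable generation. They give an affine formula that makes this variance zero and needs only aggregate data. Their theorem requires an inequality involving the least flexible user. They leave storage and random renewable generation as open directions.

This paper takes up both directions. Its main contributions are the following.

- **A limit on pricing formulas.** When users can sell, we determine the best worst-case variance up to a factor $1+O(1/T)$. It is governed by the entropy of the two power limits. The lower bound allows a different locally absolutely continuous price function in each slot, chosen with exact forecasts. It imposes no condition on monotonicity, slope or curvature.
- **A formula that meets the limit.** A smoothed staircase depending only on the power limits is asymptotically optimal for both variance and peak. It has a unique and strict Nash equilibrium. No affine or convex nondecreasing formula is asymptotically optimal.
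- **Exact optimality without selling.** If users only consume, a second formula gives zero variance whenever a flat schedule exists. For the users of [1], it also attains the central planner's optimum on every finite scenario tree, when strategies depend on the history of exogenous data.

To our knowledge, these results are new. Section II describes the model. Section III states the results, and Section IV proves them. Section V treats best-response computation, and Section VI concludes. Three technical lemmas are proved in the Appendix.

## II. Problem Formulation and Assumptions

We follow the model of [1] and enlarge the class of users. For $x\in\mathbb R^T$ and a set $S$ of slots, write $x(S)=\sum_{t\in S}x(t)$. Let $\mathbf 1_t$ be the $t$th unit vector, and let $[z]_+=\max\{z,0\}$.

### A. Stackelberg Game Model

*Demand side:* Regular users consume $r(t)$ in slot $t=1,\dots,T$. Each flexible user $i$ in a finite set $\mathcal N$ chooses a net demand $\nu_i\in\mathbb R^T$, where negative entries are sales. Its strategy set $\Omega_i$ is nonempty, compact, and defined by

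$$
\sum_{t=1}^T\nu_i(t)=g_i,\qquad \underline\nu_i(t)\le\nu_i(t)\le\overline\nu_i(t),\qquad \underline E_i(t)\le\sum_{s\le t}\nu_i(s)\le\overline E_i(t). \tag{1}
$$

These constraints describe deferrable loads, charging windows and lossless batteries, possibly with a fixed load or fixed generation behind the same meter. The users of [1] have only the energy constraint and $0\le\nu_i(t)\le\nu_i^{\max}$.

An *$(a,b)$-population* is a finite family of users with $\Omega_i\subseteq[-a,b]^T$. The number of users is unrestricted. Put $\nu_{\mathcal N}=\sum_i\nu_i$ and $g_{\mathcal N}=\sum_ig_i$.

*Supply side:* Renewable generation is $w(t)$, and controllable generation is $c(t)=\nu_{\mathcal N}(t)+r(t)-w(t)$. As in [1], its sign is unrestricted. Its time average $\bar c$ is determined by $r$, $w$ and $g_{\mathcal N}$. We write $e(t)=c(t)-\bar c$. The sequences $r$ and $w$ are deterministic except in Theorem 3.3.

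*Service side:* A *pricing formula* is a list of functions $P_t:\mathbb R\to\mathbb R$. All users trade at the price $\pi(t)=P_t(c(t))$ in slot $t$. Since $P_t$ may depend on $r$ and $w$, this includes every formula $\pi(\nu_{\mathcal N}(t),r(t),w(t))$. The costs of the leader and of follower $i$ are

$$
u^l(\nu)=\frac1T\sum_{t=1}^Te(t)^2,\qquad u_i^f(\nu)=\sum_{t=1}^TP_t(c(t))\,\nu_i(t). \tag{2}
$$

The company announces a formula, and the users then play a Nash equilibrium (NE). Replacing every $P_t$ by $\pi_0+\kappa P_t$, with $\kappa>0$, does not change the equilibria.

## III. Analysis of Stackelberg Game Model

### A. Worst-Case Stackelberg Cost

A profile is an NE if no user can lower its cost alone. The NE is *strict* if every unilateral change raises that user's cost. A feasible profile with $u^l=0$ is a *flat schedule*. Following [1], a formula together with a flat NE is a *perfect Stackelberg equilibrium* (SE). The *excess cost* of $\nu$ is $u^l(\nu)-\min_{\nu'}u^l(\nu')$, where the minimum is over feasible profiles.

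Suppose the company knows $r,w,g_{\mathcal N},a,b$, and knows that a flat schedule exists. Let $\mathcal P$ be the class of $(a,b)$-populations consistent with this information. Define

$$
V_T(a,b)=\inf_{P_1,\dots,P_T}\ \sup\{u^l(\nu):\nu\text{ is an NE of a population in }\mathcal P\}.
$$

The infimum is over locally absolutely continuous formulas under which every population in $\mathcal P$ has an NE.

Our bounds concern the whole load profile. Let $\sigma_k(x)$ be the sum of the $k$ largest entries of $x$. For vectors with zero sum, write $x\prec x'$ if $\sigma_k(x)\le\sigma_k(x')$ for all $k$. By the Hardy–Littlewood–Pólya theorem [11], this implies $\sum_tC(x(t))\le\sum_tC(x'(t))$ for every convex $C$. The ramp $R(t)=t-(T+1)/2$ satisfies

$$
\sigma_k(R)=\frac{k(T-k)}2,\qquad \frac1T\sum_tR(t)^2=\frac{T^2-1}{12}. \tag{3}
$$

### B. Main Results with Storage

Throughout this subsection, $a,b>0$. Set

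$$
\alpha=a\ln\frac{a+b}a,\qquad \beta=b\ln\frac{a+b}b,\qquad \eta=\alpha+\beta=(a+b)\,H\!\left(\frac a{a+b}\right),
$$

where $H(\theta)=-\theta\ln\theta-(1-\theta)\ln(1-\theta)$. The *staircase formula* uses the function $P^*(c)=\int_0^cq(z)\,dz$ in every slot, where, for each integer $k$,

$$
q(k\eta+z)=\Big(\frac ba\Big)^k\times
\begin{cases}
e^{z/a},&0\le z\le\alpha,\\[2pt]
\dfrac ba\,e^{(\eta-z)/b},&\alpha\le z\le\eta.
\end{cases} \tag{4}
$$

The slope $q$ is positive and continuous. It rises and then falls within each step of width $\eta$.

**Proposition 3.1:** Under the staircase formula, every $(a,b)$-population has a unique NE, and this NE is strict.

**Proposition 3.2:** The excess cost of this NE is at most $(1+2/T)^2\eta^2(T^2-1)/12$. If a flat schedule exists, then

$$
e\prec(1+2/T)\,\eta R.
$$

**Proposition 3.3:** Let $T\ge7$ and $0<\ell<\eta$. For any $r,w,g_{\mathcal N}$ and any locally absolutely continuous $P_1,\dots,P_T$, some population in $\mathcal P$ has an NE with

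$$
(1-6/T)\,\ell R\prec e.
$$

These propositions lead to our main theorem.

**Theorem 3.1 (Entropy law):** Let $a,b>0$ and $T\ge7$.

i) For all $r,w,g_{\mathcal N}$,

$$
\Big(1-\frac6T\Big)^2\frac{\eta^2(T^2-1)}{12}\ \le\ V_T(a,b)\ \le\ \Big(1+\frac2T\Big)^2\frac{\eta^2(T^2-1)}{12}, \tag{5}
$$

and the staircase formula guarantees the upper bound.

ii) Suppose instead that $g_{\mathcal N}$ is unknown and a flat schedule need not exist. Allow arbitrary functions $P_t$, including discontinuous ones, provided that every $(a,b)$-population has an NE. Then the infimum over formulas of the worst excess cost, over all $(a,b)$-populations and their equilibria, lies between the same two bounds.

**Corollary 3.1:** If every $P_t$ is required to be convex and nondecreasing, the lower bound in (5) holds with $a+\alpha$ in place of $\eta$. If every $P_t$ is required to be affine, it holds with $a+b$. Both numbers are strictly larger than $\eta$.

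*Remark 1:* The lower bound grants the company exact aggregate forecasts, while (4) uses none. Such forecasts therefore have no leading-order value in the worst case. The same formula is asymptotically optimal for the peak $\max_te(t)$, whose best guarantee is $(1+O(1/T))\eta T/2$ by Propositions 3.2 and 3.3.

*Remark 2:* For $a=b$, the staircase is a linear function plus a ripple of period $2b\ln2$. As $T\to\infty$, its worst-case variance is at most $(\ln2)^2\approx0.48$ times that of any affine formula. For $a\ne b$, its slope changes by the factor $b/a$ per step, so a wide operating range requires fine price resolution. The populations in Proposition 3.3 may be large, and each of their users has little flexibility.

### C. Main Results without Selling

The constant $\eta$ tends to zero with $a$. At $a=0$, zero loss is attained. For a target load $y\in\mathbb R^T$, define the *overload formula*

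$$
\pi(t)=\pi_0+\kappa\,[\nu_{\mathcal N}(t)-y(t)]_+^2,\qquad\kappa>0, \tag{6}
$$

and the total overload $\Phi(\nu)=\sum_t[\nu_{\mathcal N}(t)-y(t)]_+$.

**Theorem 3.2:** Suppose $\Omega_i\subseteq[0,\infty)^T$ for all $i$. Under (6), an NE exists, and every NE minimizes $\Phi$ over all feasible profiles. In particular, if some feasible profile has total load $y$, then every NE has total load $y$.

**Corollary 3.2:** If users cannot sell, a perfect SE exists if and only if a flat schedule exists. In that case, every NE under (6) with $y=\bar c+w-r$ is flat.

This replaces the sufficient condition of [1, Theorem 3.1] by a necessary and sufficient one, although individual schedules need no longer be unique.

Now let $(r,w)$ be random, with finitely many scenarios, each of positive probability. The histories through slot $t$ form the nodes $\omega$ at depth $t$ of a tree. A scenario is a path $\omega_1,\dots,\omega_T$ below the root.

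User $i$ arrives at some node, possibly the root, and consumes only at later nodes. At each such node it chooses $\nu_i(\omega)\in[0,\nu_i^{\max}]$. It must receive a feasible total $g_i>0$ by the common deadline $T$, on every scenario through its arrival node. It minimizes its expected bill. Thus strategies depend on the exogenous history, but not on the other users' past actions. A target assigns a number $y(\omega)$ to each node below the root, and (6) is applied node by node.

**Theorem 3.3 (Random renewable generation):** In this model, an NE exists under (6), and the following hold.

i) Suppose that on each scenario the users could keep their load at most $y$ if they knew that scenario in advance. Then every NE satisfies $\nu_{\mathcal N}(\omega)\le y(\omega)$ at every node.

ii) Let $y^*$ minimize the expected leader cost among targets that can be met exactly, in hindsight, on each scenario. Under (6) with target $y^*$, every NE has load $y^*$ and minimizes $\mathbb E\,u^l$ over all strategy profiles.

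*Remark 3:* The choice $y=w-r$ needs no forecast and no user data. If renewable energy suffices in hindsight on every scenario, then no equilibrium buys controllable energy. Nayyar et al. [12] showed, for duration-differentiated loads, that a central least-laxity scheduler can follow in real time any supply that is adequate in hindsight. Theorem 3.3 obtains this outcome from price-anticipating users and one public price.

## IV. Proofs of Main Results

We use Rosen's theorem [13, Theorem 1]: an NE exists if the strategy sets are nonempty, compact and convex, and each cost is continuous and convex in the player's own strategy.

Say that user $i$ *can shift from $t$ to $s$ at $x$* if $x+z(\mathbf 1_s-\mathbf 1_t)\in\Omega_i$ for all small $z>0$. The next exchange property is of a standard kind; compare [14], [15].

**Lemma 4.1:** Let $x,x'\in\Omega_i$ and $x'(S)<x(S)$. Then there are $t\in S$ and $s\notin S$, with $x'(t)<x(t)$ and $x'(s)>x(s)$, such that user $i$ can shift from $t$ to $s$ at $x$ and from $s$ to $t$ at $x'$.

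Its proof is in Appendix A.

### A. Proofs of Propositions 3.1–3.3

Under the staircase formula, a user with net demand $x$ in a slot with generation $c$ has marginal cost

$$
M(x,c)=P^*(c)+xq(c).
$$

This is strictly increasing in $x$. On each smooth piece, $\partial M/\partial c$ equals $q(c)(1+x/a)$ or $q(c)(1-x/b)$. Hence $M$ is nondecreasing in $c$ for $x\in[-a,b]$.

Each branch of (4) has integral $b(b/a)^k$. Since $bq(k\eta)=aq((k+1)\eta)=b(b/a)^k$, we obtain

$$
M(b,k\eta)=M(-a,(k+1)\eta)\qquad\text{for all integers }k. \tag{7}
$$

*Proof of Proposition 3.1:* For fixed $c_0$, the derivative of $xP^*(c_0+x)$ is $M(x,c_0+x)$, which is strictly increasing on $[-a,b]$. Each bill is therefore strictly convex in the user's own strategy. So an NE exists, and every NE is strict.

Uniqueness follows the comparison argument of [14], [15], [16]. Let $\nu\ne\nu'$ be equilibria, with generation profiles $c$ and $c'$. If $c\ne c'$, put $S=\{t:c'(t)<c(t)\}$. This set is nonempty because the totals agree, so some user $i$ has $\nu_i'(S)<\nu_i(S)$. If $c=c'$, choose $i$ with $\nu_i\neq\nu_i'$ and put $S=\{t:\nu_i'(t)<\nu_i(t)\}$.

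In both cases, Lemma 4.1 gives slots $t,s$ with $c'(t)\le c(t)$ and $c'(s)\ge c(s)$. Write $M_t$ and $M_t'$ for user $i$'s marginal costs at the two equilibria. The monotonicity of $M$ and the two feasible shifts give

$$
M_t'<M_t\le M_s<M_s'\le M_t',
$$

a contradiction. ∎

*Proof of Proposition 3.2:* Let $\nu$ be the NE. If $c(s)\le k\eta$ and $c(t)\ge(k+1)\eta$, no user can shift from $t$ to $s$. Indeed, such a user would have $\nu_i(s)<b$, and (7) would give

$$
M(\nu_i(s),c(s))<M(b,k\eta)=M(-a,(k+1)\eta)\le M(\nu_i(t),c(t)).
$$

The shift would then lower its bill.

Sort the slots by $c(t)$. Cut the list into blocks wherever consecutive values of $\lfloor c(t)/\eta\rfloor$ differ by at least two. Let $S$ be the set of slots above any cut. No user can shift from $S$ to its complement. By Lemma 4.1, every feasible generation profile $c'$ satisfies $c'(S)\ge c(S)$.

Let $\hat c$ be obtained by averaging $c$ within each block. Then $\hat c$ is a constant vector plus a nonnegative combination of the indicators of these sets $S$. Hence $\langle\hat c,c'-c\rangle\ge0$. Also $\langle\hat c,c-\hat c\rangle=0$. Therefore

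$$
\|c'\|^2\ge\|\hat c\|^2+2\langle\hat c,c'-\hat c\rangle\ge\|\hat c\|^2=\|c\|^2-\|c-\hat c\|^2. \tag{8}
$$

So the excess cost is at most $\|c-\hat c\|^2/T$. If a constant $c'$ is feasible, then (8) gives $\|\hat c\|^2\le T\bar c^2$. This forces $\hat c\equiv\bar c$, and thus $c-\hat c=e$. By (3), it remains to prove $c-\hat c\prec(1+2/T)\eta R$.

Within a block of size $K$, two entries whose ranks differ by $j$ differ by at most $(j+1)\eta$. The average rank difference between the top $k$ entries and the other $K-k$ is $K/2$. The sum of the top $k$ entries of $c-\hat c$ in the block is $1/K$ times the sum of these $k(K-k)$ pairwise differences. It is therefore at most

$$
\eta\,k(K-k)\Big(\frac12+\frac1K\Big).
$$

Now choose any $k$ slots, of which $k_j$ lie in the $j$th block, of size $K_j$. Clearly $\sum_jk_j(K_j-k_j)\le k(T-k)$. By the Cauchy–Schwarz inequality,

$$
\sum_j\frac{k_j(K_j-k_j)}{K_j}=k-\sum_j\frac{k_j^2}{K_j}\le\frac{k(T-k)}T.
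$$

Hence $\sigma_k(c-\hat c)\le(1+2/T)\,\eta\,k(T-k)/2$, as required. ∎

The lower bound rests on a mean value lemma. Every interval shorter than $\eta$ contains a load at which the possible marginal costs span all the prices on that interval.

**Lemma 4.2:** Let $P$ be absolutely continuous on a compact interval $J$ with $0<|J|<\eta$. Put $p^+=\max_JP$ and $p^-=\min_JP$. There are an interior point $\xi$ of $J$ and numbers $x^+,x^-\in(-a,b)$ such that, for all small $z>0$,

$$
(x^++z)P(\xi+z)-x^+P(\xi)\ge zp^+, \tag{9}
$$

$$
x^-P(\xi)-(x^--z)P(\xi-z)\le zp^-. \tag{10}
$$

The bound $\eta$ can be replaced by $a+\alpha$ if $P$ is convex and nondecreasing, and by $a+b$ if $P$ is affine.

Its proof is in Appendix B.

*Proof of Proposition 3.3:* Translate the arguments of the $P_t$ by $\bar c$, so that prices are functions of $e(t)$. Put $K=T-2$ and

$$
\gamma_k=\Big(k-\frac{K+1}2\Big)\ell\quad(1\le k\le K),\qquad J_k=[\gamma_{k-1},\gamma_k]\quad(2\le k\le K).
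$$

Note that $\sum_k\gamma_k=0$.

*Step 1: ordering the slots.* We use a greedy selection like the moving-knife procedure of [17]. Let $t_1$ maximize $P_t(\gamma_1)$, and call the maximum $p_1$. For $k=2,\dots,K$, let $t_k$ maximize $\max_{J_k}P_t$ among the slots not yet chosen, and call this maximum $p_k$. Two *spare* slots remain.

*Step 2: choosing the loads.* For $k\ge2$, apply Lemma 4.2 to $P_{t_k}$ on $J_k$, obtaining $\xi_k\in(\gamma_{k-1},\gamma_k)$. Then

$$
\sum_{k\ge2}(\gamma_k-\xi_k)<(K-1)\ell=2\gamma_K.
$$

Choose $\varepsilon\in(0,\ell]$ smaller than the slack in this inequality. Apply the lemma to $P_{t_1}$ on $[\gamma_1-\varepsilon,\gamma_1]$, obtaining $\xi_1$. Now

$$
A:=-\sum_k\xi_k=\sum_k(\gamma_k-\xi_k)\in(0,2\gamma_K).
$$

Prescribe $e(t_k)=\xi_k$, and $e(t)=A/2$ in both spare slots. These values sum to zero. Let $m\in\{2,\dots,K\}$ satisfy $\gamma_{m-1}<A/2\le\gamma_m$.

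*Step 3: unprofitable transfers.* Consider the links $t_{k+1}\to t_k$ for $k<K$, and a link from each spare slot to $t_m$. For each link $t\to s$, we claim that there are $x^\pm\in(-a,b)$ and a number $p$ such that

$$
(x^++z)P_s(e(s)+z)-x^+P_s(e(s))\ \ge\ zp\ \ge\ x^-P_t(e(t))-(x^--z)P_t(e(t)-z) \tag{11}
$$

for all small $z>0$.

For $t_{k+1}\to t_k$, take $p=p_k$. The left inequality follows from (9). The right one follows from (10), because Step 1 gives

$$
\min_{J_{k+1}}P_{t_{k+1}}\le P_{t_{k+1}}(\gamma_k)\le p_k.
$$

For a spare slot $t$, take $p=p_m$ and $x^-=0$. The left inequality is again (9). The right one holds because $A/2-z\in J_m$ and $P_t\le p_m$ on $J_m$.

*Step 4: a flattening flow.* Send $A/2$ along each spare link. Along $t_{k+1}\to t_k$, send

$$
f_k=-\sum_{j\le k}\xi_j\quad(k<m),\qquad f_k=\sum_{j>k}\xi_j\quad(m\le k<K).
$$

In the first case, $f_k>-\sum_{j\le k}\gamma_j>0$. In the second, every summand exceeds $\gamma_m>0$. So all flows are positive. With $f_0=f_K=0$, the sum $\xi_k+f_k-f_{k-1}$ equals $0$ for $k\ne m$ and $-A$ for $k=m$. Thus the transfers cancel every entry of $e$.

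*Step 5: the population.* For a link $t\to s$ with flow $f$, introduce $n_f$ users with strategy set

$$
\{(x^++z)\mathbf 1_s+(x^--z)\mathbf 1_t:\ 0\le z\le f/n_f\}.
$$

This set has the form (1). Take $n_f$ so large that it lies in $[-a,b]^T$ and (11) holds throughout the range of $z$.

Add users with singleton strategy sets so that the prescribed load occurs when every $z$ is zero. This is possible because $a,b>0$, so every vector is a finite sum of vectors in $[-a,b]^T$. Since the prescribed $e$ sums to zero, the total demand is $g_{\mathcal N}$.

If every user takes its largest $z$, the schedule is flat by Step 4. Hence the population belongs to $\mathcal P$. If every user takes $z=0$, then (11) shows that no deviation lowers a bill. This profile is an NE.

*Step 6: the spread.* Since $\gamma_j-\ell\le\xi_j\le\gamma_j$,

$$
\sigma_k(e)\ge\sum_{j>K-k}(\gamma_j-\ell)=\frac{\ell\,k(T-k-4)}2\qquad(k\le K),
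$$

$$
\sigma_k(e)\ge-\sum_{j\le T-k}\gamma_j=\frac{\ell\,(T-k)(k-2)}2\qquad(k\ge2).
$$

Use the first bound for $k<T/3$ and the second for $k\ge T/3$. In either case, $\sigma_k(e)\ge(1-6/T)\,\ell\,k(T-k)/2$. ∎

### B. Proofs of Theorem 3.1 and Corollary 3.1

**Lemma 4.3:** Let $a,b>0$ and $T\ge2$. Suppose that, under some formula, every $(a,b)$-population has an NE and the excess costs of all equilibria have a common finite bound. Then every $P_t$ is locally Lipschitz.

Its proof is in Appendix C.

*Proof of Theorem 3.1:* Both upper bounds follow from Propositions 3.1 and 3.2. The lower bound in i) follows from Proposition 3.3 and (3), on letting $\ell\uparrow\eta$.

For ii), a formula with finite worst excess cost is locally absolutely continuous by Lemma 4.3. Proposition 3.3 therefore applies. Its population admits a flat schedule, so the excess cost there equals $u^l$. ∎

*Proof of Corollary 3.1:* The proof of Proposition 3.3 uses $\ell<\eta$ only through Lemma 4.2. The last sentence of that lemma gives both bounds. Finally, $\ln(1+z)<z$ for $z>0$ gives $\alpha<b$ and $\beta<a$, so $\eta<a+\alpha<a+b$. ∎

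### C. Proofs of Theorem 3.2, Corollary 3.2 and Theorem 3.3

*Proof of Theorem 3.2:* For fixed $h_0$, the function $x[x+h_0]_+^2$ is continuously differentiable and convex on $x\ge0$. Hence an NE exists.

Put $h(t)=[\nu_{\mathcal N}(t)-y(t)]_+$ and $O=\{t:h(t)>0\}$. The marginal cost of user $i$ is

$$
\pi_0+\kappa\big(h(t)^2+2\nu_i(t)h(t)\big). \tag{12}
$$

It exceeds $\pi_0$ on $O$ and equals $\pi_0$ elsewhere. So a user playing a best response cannot shift from $O$ to its complement. By Lemma 4.1,

$$
\nu_i(O)=\min_{x\in\Omega_i}x(O). \tag{13}
$$

If (13) holds for all users, then every feasible $\nu'$ satisfies

$$
\Phi(\nu)=\nu_{\mathcal N}(O)-y(O)\le\nu'_{\mathcal N}(O)-y(O)\le\Phi(\nu'). \tag{14}
$$

If $y$ is attainable, this gives $\nu_{\mathcal N}\le y$. Both vectors sum to $g_{\mathcal N}$, so they are equal. ∎

*Proof of Corollary 3.2:* A profile is flat exactly when its total load is $\bar c+w-r$. Necessity is immediate, and sufficiency follows from Theorem 3.2. ∎

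*Proof of Theorem 3.3:* Expected bills are continuous and convex in the user's own strategy, so an NE exists.

i) Fix an NE, and let $O$ be its set of overloaded nodes. Call the other nodes below the root *free*. Let $F(\omega)$ be the least number of free nodes strictly after $\omega$ on a scenario through $\omega$.

Fix a user $i$, and put $m=\nu_i^{\max}$. By first-order optimality and (12), its strategy minimizes a linear function $\sum_\omega\lambda(\omega)x(\omega)$, with $\lambda>0$ on $O$ and $\lambda=0$ elsewhere. The term $\pi_0$ contributes only a constant.

Consider a node $\omega$ at depth $t$, after the user's arrival. For $0\le L\le m(T-t)$, let $W_\omega(L)$ be the least linear cost strictly after $\omega$ when energy $L$ remains to be consumed. This function is convex and nonnegative.

If $L\le mF(\omega)$, consuming as much as possible at free nodes completes the demand at zero cost. If $L>mF(\omega)$, some scenario forces consumption in $O$. Thus $W_\omega$ vanishes up to $mF(\omega)$ and is positive, hence strictly increasing, beyond it.

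Let $L(\omega)$ be the user's remaining energy after $\omega$ in the NE, and put $\Delta(\omega)=L(\omega)-mF(\omega)$. Then:

- If $\omega$ is free and $\nu_i(\omega)<m$, then $\Delta(\omega)\le0$. Otherwise, consuming slightly more at $\omega$ lowers the linear cost.
- If $\omega\in O$ and $\nu_i(\omega)>0$, then $\Delta(\omega)\ge0$. Otherwise, a little consumption can be postponed at zero later cost.

Choose a scenario $\omega_1,\dots,\omega_T$ with the fewest free nodes. This choice does not depend on the user. By minimality, $F(\omega_t)$ is the number of free nodes after $\omega_t$ on this scenario. Hence, after the user's arrival,

$$
\Delta(\omega_t)-\Delta(\omega_{t-1})=
\begin{cases}
m-\nu_i(\omega_t),&\omega_t\text{ free},\\
-\nu_i(\omega_t),&\omega_t\in O.
\end{cases}
$$

By the two observations, a strict increase of $\Delta$ starts below zero and ends at or below zero. A strict decrease starts above zero and ends at or above zero. So this scenario cannot contain both an increase and a decrease.

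Consequently, the user either consumes nothing on $O'=O\cap\{\omega_1,\dots,\omega_T\}$, or consumes $m$ at every free node of the scenario after its arrival. In both cases its consumption on $O'$ is the least possible, even in hindsight. Summing over the users present on the scenario and using the hypothesis gives $\nu_{\mathcal N}(O')\le y(O')$. Thus $O'$ is empty. The chosen scenario has the most overloaded nodes, so $O$ is empty.

ii) The targets in question form a nonempty compact set, so $y^*$ exists. By i), every NE has $\nu_{\mathcal N}\le y^*$. The totals agree on each scenario, so $\nu_{\mathcal N}=y^*$. The load of any strategy profile is itself one of these targets. Hence no profile has a lower expected cost. ∎

## V. Computation of the Optimal Load by Best Responses

We return to the deterministic model without selling. The users can reach the outcome of Theorem 3.2 by the sequential procedure used in [1].

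> **Algorithm 1.** Start from any feasible profile. In each round, the users act in turn, and each replaces its strategy by any best response under (6).

**Proposition 5.1:** Under the assumptions of Theorem 3.2, $\Phi$ is nonincreasing along Algorithm 1 and converges to its minimum. If $y$ is attainable, the total load converges to $y$.

*Proof:* Suppose one best response changes $\nu$ to $\nu'$, with overloaded sets $O$ and $O'$. Applying (13) to the responding user gives

$$
\Phi(\nu')=\nu'_{\mathcal N}(O')-y(O')\le\nu_{\mathcal N}(O')-y(O')\le\Phi(\nu).
$$

Equality throughout implies $O\subseteq O'$. Let $\Phi_\infty$ be the limit of $\Phi$.

By compactness, some subsequence of the segments of $T+1$ consecutive rounds converges. Since bills are continuous, its limit is again a sequence of best responses, and $\Phi=\Phi_\infty$ along it. The overloaded set can therefore only grow along the limit, and it grows at most $T$ times. It is constant during some complete round. At the end of that round, (13) holds for all users, so (14) gives $\Phi_\infty=\min\Phi$.

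If $y$ is attainable, then $\|\nu_{\mathcal N}-y\|_1=2\Phi\to0$. ∎

## VI. Conclusion

The ability of users to sell determines what a uniform price can achieve without individual data. If users only consume, the overload formula enforces every attainable load. It also does so on a finite scenario tree, for constant power caps and a common deadline. If users can sell, the best worst-case variance is asymptotic to $\eta^2T^2/12$, and a smoothed staircase attains it to leading order.

The exact value of $V_T(a,b)$ for finite $T$ remains open. Our results also do not cover conversion losses, storage under uncertainty, or strategies that react to the past actions of other users.

## Appendix

### A. Proof of Lemma 4.1

Let $D=x'-x$ and $D^\pm(k)=\sum_{j\le k}[\pm D(j)]_+$. Since $D$ sums to zero, $D^+(T)=D^-(T)=:B$. For $\zeta\in(0,B]$, define

$$
s(\zeta)=\min\{k:D^+(k)\ge\zeta\},\qquad t(\zeta)=\min\{k:D^-(k)\ge\zeta\}.
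$$

Then $D=\int_0^B(\mathbf 1_{s(\zeta)}-\mathbf 1_{t(\zeta)})\,d\zeta$. Because $D(S)<0$, some $\zeta$ has $t=t(\zeta)\in S$ and $s=s(\zeta)\notin S$. By construction, $D(s)>0>D(t)$.

If $s<t$, a shift from $t$ to $s$ raises exactly the partial sums with $s\le k<t$. For these indices, $D^+(k)\ge\zeta>D^-(k)$, so the partial sum is strictly larger at $x'$ than at $x$. If $t<s$, the shift lowers exactly the partial sums with $t\le k<s$, and these are strictly smaller at $x'$.

Thus every quantity in (1) that changes moves toward a strictly different value, taken at the feasible point $x'$. A small shift is therefore feasible at $x$. The reverse shift moves the same quantities toward their values at $x$, so it is feasible at $x'$. ∎

### B. Proof of Lemma 4.2

If $P$ is constant, take any interior point and $x^\pm=0$. Otherwise, since (9) and (10) are invariant under positive affine changes of $P$, assume $p^-=0$ and $p^+=1$. Choose $\xi_0,\xi_1\in J$ with $P(\xi_0)=0$ and $P(\xi_1)=1$.

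Suppose first that $\xi_0<\xi_1$. Put

$$
\varphi(p)=\max\Big\{\frac pa,\frac{1-p}b\Big\},\qquad \Psi(p)=\int_0^p\frac{dz}{\varphi(z)},\qquad \theta=\frac a{a+b}.
$$

The two branches of $\varphi$ meet at $\theta$, and

$$
\Psi(1)=\int_0^\theta\frac{b\,dp}{1-p}+\int_\theta^1\frac{a\,dp}p=\beta+\alpha=\eta.
$$

The function $\Psi\circ P$ is absolutely continuous and increases by $\eta$ over an interval shorter than $\eta$. Hence, at some interior point $\xi$ where $P$ is differentiable,

$$
P'(\xi)>\varphi(P(\xi)). \tag{15}
$$

At this point, $P+bP'>1$ and $P-aP'<0$.

If $\xi_1<\xi_0$, reflect the interval and interchange $a$ and $b$, which leaves $\eta$ unchanged. This gives an interior point where $P-aP'>1$ and $P+bP'<0$.

In either case there are $x^\pm\in(-a,b)$ with $P(\xi)+x^+P'(\xi)>1$ and $P(\xi)+x^-P'(\xi)<0$. The left sides of (9) and (10), divided by $z$, converge to these two numbers as $z\downarrow0$. This proves both inequalities.

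Now let $P$ be convex and nondecreasing, and suppose (15) fails at every interior point of differentiability. Then $P'\le P/a$ almost everywhere on $\{P>\theta\}$. Since $P'$ is nondecreasing, $P'\le\theta/a$ almost everywhere on $\{P\le\theta\}$. Therefore

$$
|J|\ge\frac{\theta}{\theta/a}+\int_\theta^1\frac{a\,dp}p=a+\alpha.
$$

So (15) holds somewhere if $|J|<a+\alpha$.

Finally, let $P$ be affine and increasing, with $|J|<a+b$. Then $P'=1/|J|>\varphi(\theta)$, so (15) holds where $P=\theta$. The decreasing case follows by reflection. ∎

### C. Proof of Lemma 4.3

Let $E$ bound the excess cost. Put $\mu=\min\{a,b\}/2$ and $\Gamma=\sqrt{2TE}+2\mu$. Fix slots $s\ne t$ and numbers $0<\delta\le\mu$, $|x|\le\mu$ and $\zeta>\xi+\Gamma$.

Take one user with strategies $(x+z)\mathbf 1_s+(\delta-z)\mathbf 1_t$, for $0\le z\le\delta$. Add users with singleton strategy sets so that $c(s)=\xi+z$ and $c(t)=\zeta-z$. Since an NE exists, the bill

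$$
B(z)=(x+z)P_s(\xi+z)+(\delta-z)P_t(\zeta-z)
$$

has a minimizer $z_0$.

Suppose $z_0<\delta$. Take many copies of this user, restricted to $[z_0,\delta]$ and all playing $z_0$. Adjust the singleton users so that the two loads remain $\xi+z_0$ and $\zeta-z_0$. This profile is an NE. With enough copies, the two loads can be equalized, which lowers $u^l$ by $(\zeta-\xi-2z_0)^2/(2T)>E$. This is a contradiction.

Hence $B(\delta)\le B(0)$, that is,

$$
x\,[P_s(\xi+\delta)-P_s(\xi)]\le\delta\,[P_t(\zeta)-P_s(\xi+\delta)]. \tag{16}
$$

Taking $x=0$ and a fixed large $\zeta$ shows that $P_s$ is bounded above on bounded intervals. Taking $x=0$ and a fixed, sufficiently negative $\xi$ shows that $P_t$ is bounded below on bounded intervals. Since $s$ and $t$ are arbitrary, all the price functions are locally bounded.

Now restrict $\xi$ to a bounded interval, fix a sufficiently large $\zeta$, and take $x=\pm\mu$ in (16). This gives $|P_s(\xi+\delta)-P_s(\xi)|\le C\delta$, with $C$ independent of $\xi$ and $\delta$. Thus $P_s$ is locally Lipschitz. ∎

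## References

[1] J. Cheng, G. Chen, Z. Wu, and Y. Mu, "An optimal pricing formula for smart grid based on Stackelberg game," arXiv:2407.09948, 2024.

[2] A.-H. Mohsenian-Rad, V. W. S. Wong, J. Jatskevich, R. Schober, and A. Leon-Garcia, "Autonomous demand-side management based on game-theoretic energy consumption scheduling for the future smart grid," *IEEE Trans. Smart Grid*, vol. 1, no. 3, 2010.

[3] Z. Ma, D. S. Callaway, and I. A. Hiskens, "Decentralized charging control of large populations of plug-in electric vehicles," *IEEE Trans. Control Syst. Technol.*, vol. 21, no. 1, 2013.

[4] L. Deori, K. Margellos, and M. Prandini, "Price of anarchy in electric vehicle charging control games: When Nash equilibria achieve social welfare," *Automatica*, vol. 96, 2018.

[5] P. Jacquot, O. Beaude, S. Gaubert, and N. Oudjane, "Analysis and implementation of an hourly billing mechanism for demand response management," *IEEE Trans. Smart Grid*, vol. 10, no. 4, 2019.

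[6] M. Mehrabi, O. Karaduman, and S. Wager, "Optimal mechanisms for demand response: An indifference set approach," arXiv:2409.07655, 2024.

[7] J. Anunrojwong, S. R. Balseiro, O. Besbes, and B. Xu, "Battery operations in electricity markets: Strategic behavior and distortions," arXiv:2406.18685, 2024.

[8] Z. Jiang, X. Nie, and S. Skoulakis, "The welfare gap of strategic storage: Universal bounds and price non-linearity," arXiv:2602.19660, 2026.

[9] C. Swamy, "The effectiveness of Stackelberg strategies and tolls for network congestion games," *ACM Trans. Algorithms*, vol. 8, no. 4, 2012.

[10] D. Paccagnan, R. Chandan, B. L. Ferguson, and J. R. Marden, "Optimal taxes in atomic congestion games," arXiv:1911.09806, 2019.

[11] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[12] A. Nayyar, M. Negrete-Pincetic, K. Poolla, and P. Varaiya, "Duration-differentiated services in electricity," arXiv:1404.1112, 2014.

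[13] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave n-person games," *Econometrica*, vol. 33, no. 3, 1965.

[14] T. Harks and V. Timmermans, "Uniqueness of equilibria in atomic splittable polymatroid congestion games," arXiv:1512.01375, 2015.

[15] T. Harks, "Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games," arXiv:2611.25757, 2026.

[16] A. Orda, R. Rom, and N. Shimkin, "Competitive routing in multiuser communication networks," *IEEE/ACM Trans. Netw.*, vol. 1, no. 5, 1993.

[17] L. E. Dubins and E. H. Spanier, "How to cut a cake fairly," *Amer. Math. Monthly*, vol. 68, no. 1, 1961.
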